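# Convergence of Online Gradient Method with Momentum for Two-Layer BP Neural Network with Arbitrary Stationary Point Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong convergence of the online gradient method is usually obtained by restricting the stationary point set or by taking an analytic activation function. We ask whether the structure of the two-layer BP neural network makes such assumptions unnecessary. For $J$ training samples in the plane, we prove that bounded weights converge whenever the activation function is of class $C^{J-1}$, and that they can fail to converge for a sigmoid of class $C^{J-4}$. For eight samples in three dimensions, they can fail to converge for a $C^\infty$ sigmoid. For independent or minimally dependent samples, two derivatives suffice in every dimension. All results hold for every arrangement of the samples in each cycle.

## 1. Introduction

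A training algorithm is called weakly convergent if the gradient of the error function tends to zero, and strongly convergent if the weights have a limit. For the two-layer BP neural network, these properties of the online gradient method were studied in [1, 2]. C. Pan and G. Xie [3] treated the method with adaptive momentum when the samples are rearranged in each cycle. Their strong convergence theorem assumes that there are finitely many stationary points.

For a general objective function some such assumption is needed, because J. Palis and W. de Melo [4] gave a $C^\infty$ function in the plane with a bounded gradient trajectory that has no limit. The usual alternative is a Łojasiewicz inequality, which holds for analytic functions [5]. X. Li et al. [6] proved convergence of bounded random reshuffling iterates under the Kurdyka–Łojasiewicz inequality. J. Qiu et al. [7] included momentum for objectives definable in an o-minimal structure. S. Dereich and S. Kassing [8] treated stochastic schemes under a Łojasiewicz inequality or with a countable stationary point set.

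The error function of a two-layer network, however, is a finite sum of ridge functions. This article asks whether that fact alone forces bounded weights to converge. We have not found the question in the literature. In the plane the answer is yes, provided that the activation function has about as many derivatives as there are samples. In three dimensions it is no, even with infinitely many derivatives. Section 2 describes the algorithm, Section 3 states the theorems, Section 4 proves them, and Section 5 concludes.

## 2. Online gradient method with momentum and sums of ridge functions

Let $\{(\xi^j,o^j)\}_{j=1}^J\subset\mathbb R^n\times\mathbb R$ be the training set and $g$ the activation function. The error function is

$$E(w)=\sum_{j=1}^J g_j(w\cdot\xi^j),\qquad g_j(t)=\tfrac12\big(o^j-g(t)\big)^2,$$

and $E_w$ denotes its gradient. In cycle $m$ the inputs are taken in an arbitrary order $\xi^{m1},\dots,\xi^{mJ}$, with corresponding functions $g_{mj}$. Given $w^{-1},w^0$, and writing $\Delta w^k=w^k-w^{k-1}$, the algorithm of [3] is

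$$\Delta w^{mJ+j}=-\eta_m p^{m,j}+\tau_{m,j}\Delta w^{mJ+j-1},\qquad p^{m,j}=g_{mj}'(w^{mJ+j-1}\cdot\xi^{mj})\,\xi^{mj},\tag{1}$$

$$\frac1{\eta_{m+1}}=\frac1{\eta_m}+N,\qquad \tau_{m,j}=\frac{\eta_m^2\|p^{m,j}\|}{\|\Delta w^{mJ+j-1}\|}.\tag{2}$$

Here $0<\eta_0\le1$, $N>0$, and $\tau_{m,j}=0$ if its denominator vanishes. The only property of the momentum term that we use is that it is $O(\eta_m^2)$.

Collecting parallel inputs, we have, up to a constant,

$$E(w)=\sum_{i=1}^d f_i(a_i\cdot w),\qquad d\le J,\tag{3}$$

where the *directions* $a_i$ are nonzero and pairwise nonparallel. The *profiles* $f_i$ are at least as smooth as $g$.

## 3. Main results

**Assumption (A1).** $g\in C^2(\mathbb R)$, and $g,g',g''$ are bounded.

We consider the following conclusion:

$$\text{either }\ \|w^k\|\to\infty,\quad\text{or }\ w^k\to w^*\ \text{ with }\ E_w(w^*)=0.\tag{4}$$

The first alternative is missing from Theorem 3.2 of [3], but it cannot be omitted. One sample $(\xi,o)=(1,1)$ with the logistic function gives no stationary point at all.

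**Theorem 3.1** Suppose that (A1) holds and that any $d-1$ of the $d$ directions are linearly independent. Then (4) holds for all $N$, $\eta_0$, initial weights and arrangements.

**Theorem 3.2** Suppose that (A1) holds, that the inputs span a space of dimension at most two, and that $g\in C^{d-1}$. Then (4) holds for all $N$, $\eta_0$, initial weights and arrangements. In particular, $g\in C^{J-1}$ suffices.

Theorem 3.2 covers a neuron with one input and a threshold. Both theorems allow curves of stationary points, and profiles such as $e^{-1/t^2}\sin(1/t)$, which satisfy no Kurdyka–Łojasiewicz inequality.

By a *sigmoid* we mean a function satisfying (A1) with $g'>0$, $g(-\infty)=0$ and $g(+\infty)=1$. We say that *training oscillates* if there are a nonempty open set $\mathcal O$ and numbers $\tilde N,\tilde\eta>0$ such that $\{w^k\}$ is bounded and has no limit whenever $w^0\in\mathcal O$, $N\ge\tilde N$ and $\eta_0\le\tilde\eta$, for every $w^{-1}$ and all arrangements. Large $N$ and small $\eta_0$ are also the parameters used in [3].

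**Theorem 3.3** For every $J\ge6$ there are a sigmoid $g\in C^{J-4}$ and $J$ samples in $\mathbb R^2\times(0,1)$ for which training oscillates.

**Theorem 3.4** There are a sigmoid $g\in C^\infty$ and eight samples in $\mathbb R^3\times(0,1)$ for which training oscillates.

## 4. Proofs

Write $v_m=w^{mJ}$, and let $L\subset\mathbb R^n$ be the set of accumulation points of $\{v_m\}$. The positive constants $c,C$ may change from line to line. The first lemma is essentially known; see [6].

**Lemma 4.1** Under (A1) the following hold.

(i) With $C$ depending only on $g$ and the samples, $\|w^{mJ+j}-v_m\|\le C\eta_m$ for $1\le j\le J$, and

$$v_{m+1}=v_m-\eta_mE_w(v_m)+e_m,\qquad\|e_m\|\le C\eta_m^2.\tag{5}$$

(ii) $E(v_m)$ has a limit $E_*$, and $E_w(v_m)\to0$.

(iii) If $|E-E_*|^\theta\le C\|E_w\|$ near some $p\in L$, where $\frac12\le\theta<1$, then $v_m\to p$.

*Proof:* Part (i) follows from (1), (2) and the boundedness of $g_j'$ and $g_j''$.

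Put $\gamma_m=\|E_w(v_m)\|$. For large $m$, Taylor's formula and (5) give $E(v_{m+1})\le E(v_m)-\frac12\eta_m\gamma_m^2+C_1\eta_m^3$. Hence $R_m=E(v_m)+(C_1+\frac12)\sum_{i\ge m}\eta_i^3$ satisfies

$$R_m-R_{m+1}\ge\tfrac14\eta_m(\gamma_m+\eta_m)^2.\tag{6}$$

Thus $R_m$ decreases to a limit $E_*$, and $\sum\eta_m\gamma_m^2<\infty$. Since $\sum\eta_m=\infty$, we have $\liminf\gamma_m=0$. Also $|\gamma_{m+1}-\gamma_m|\le C\eta_m$, so each late passage of $\gamma_m$ from below $\delta$ to above $2\delta$ contributes at least $c\delta^3$ to $\sum\eta_m\gamma_m^2$. This proves (ii).

For (iii), note that $\sum_{i\ge m}\eta_i^3=O(\eta_m^2)$. So $(R_m-E_*)^\theta\le C(\gamma_m+\eta_m)$ when $v_m$ is near $p$. By (6) and concavity,

$$(R_m-E_*)^{1-\theta}-(R_{m+1}-E_*)^{1-\theta}\ge c\,\eta_m(\gamma_m+\eta_m)\ge c\|v_{m+1}-v_m\|.$$

Summing from a large index at which $v_m$ is close to $p$ shows that the sequence stays near $p$ and has finite length. ∎

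By (5), the component of $v_m$ orthogonal to the inputs converges, and the other component again satisfies (5). For Theorems 3.1 and 3.2 we may therefore assume that the inputs span $\mathbb R^n$. Below, a *continuum* is a compact connected set with more than one point.

**Lemma 4.2** Suppose that (A1) holds and (4) fails. Then $L\ne\emptyset$, and the following hold.

(i) Every neighborhood of a point $p\in L$ contains a continuum $K\subset L$ through $p$. If $E_w$ is orthogonal to a subspace $T$ near $p$, we can take $K\subset p+T^\perp$.

(ii) Let $E=\sum_i f_i(a_i\cdot w)$ be any finite representation with $C^1$ profiles on an open set $U$ meeting $L$. Then some $f_i'(a_i\cdot w)$ is nonconstant on some continuum in $L\cap U$.

*Proof:* Failure of (4) means that $L\ne\emptyset$ and $\{v_m\}$ does not converge.

(i) Take a small closed ball centered at $p$, and indices $m_i\to\infty$ with $v_{m_i}\to p$. Let $K_i$ consist of the iterates from $v_{m_i}$ until just before the next exit from the ball. A subsequence of the $K_i$ has a Hausdorff limit $K\subset L$. Since the steps tend to zero, $K$ is connected and joins $p$ to the boundary of the ball. If $E_w\perp T$ on the ball, the $T$-component varies on $K_i$ by at most $\sum_{m\ge m_i}\|e_m\|\to0$.

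(ii) Suppose not. Let $A(p)$ be the set of $i$ for which $f_i$ is affine near $a_i\cdot p$, and choose $p\in L\cap U$ with $|A(p)|$ maximal. Put $T=\{t:a_i\cdot t=0\text{ for all }i\notin A(p)\}$. The $T$-component of $E_w$ is constant near $p$ and zero at $p$. So there is a small continuum $K\subset L\cap(p+T^\perp)$ through $p$.

Since $K\not\subset p+T$, the set $a_i\cdot K$ is a nondegenerate interval for some $i\notin A(p)$. By our supposition $f_i'$ is constant on it. If $q\in K$ and $a_i\cdot q$ is interior to this interval, then $A(q)\supseteq A(p)\cup\{i\}$, a contradiction. ∎

The next lemma reduces Theorems 3.3 and 3.4 to gradient flows. Storing several functions in one sigmoid is an idea of Maiorov and Pinkus [9]. The shadowing argument is a form of Hirsch's; see [10, Section 8].

**Lemma 4.3** Let $F(w)=\sum_{j=1}^Jf_j(a_j\cdot w)$ with $f_j\in C^s(\mathbb R)$, $2\le s\le\infty$, where the $a_j$ are distinct and each is in the span of the others. Suppose that all solutions of $\dot w=-F_w$ starting in some nonempty open set stay in a fixed ball and have no limit. Then training oscillates for the inputs $a_j$, some sigmoid $g\in C^s$ and some targets in $(0,1)$.

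*Proof:* Let $B$ be a larger closed ball. Choose a relation $\sum c_ja_j=0$ with every $c_j\ne0$. Choose $\bar w$ so that the intervals $I_j=a_j\cdot(\bar w+B)$ are disjoint. For large $M$ and then large $M'$, the function

$$\tilde f_j(t)=f_j(t-a_j\cdot\bar w)+Mc_jt+M'$$

is positive on $I_j$, and its derivative has the sign of $c_j$ there.

Take $\tilde g\in C^s$ with $\tilde g'>0$, such that $\tilde g'=|\tilde f_j'|/(2\tilde f_j)^{1/2}$ on each $I_j$ and $\tilde g'=e^{-|t|}$ for large $|t|$. On $I_j$ we then have $\frac12(\tilde o^j-\tilde g)^2=\tilde f_j$ for a constant $\tilde o^j$. By increasing $\tilde g'$ to the left and right of all the intervals, we make the range of $\tilde g$ contain every $\tilde o^j$. Rescale this range to $(0,1)$. We obtain a sigmoid and targets with $E(w)=cF(w-\bar w)+\text{const}$ on $\bar w+B$. So the flow $\Phi_t$ of $-E_w$ has a nonempty open set $\mathcal O'$ of initial points with bounded nonconvergent trajectories.

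Let $\Lambda$ be a Lipschitz constant of $E_w$, and let $N\ge2\Lambda$. Put $t_m=\sum_{i<m}\eta_i$ and $u_i=\Phi_{-t_i}(v_i)$. For $i\ge m$, (2) gives $t_{i+1}-t_m\le1+N^{-1}\log(\eta_m/\eta_i)$. By (5), $\|v_{i+1}-\Phi_{\eta_i}(v_i)\|\le C\eta_i^2$. Hence

$$\sum_{i\ge m}\|\Phi_{t_m}(u_{i+1})-\Phi_{t_m}(u_i)\|\le C\sum_{i\ge m}(\eta_m/\eta_i)^{1/2}\eta_i^2\le C\eta_m,$$

with $C$ independent of $N$, $\eta_0$ and the arrangements. Thus $u_i$ has a limit $u$, and $\|v_m-\Phi_{t_m}(u)\|\le C\eta_m$ for all $m\ge0$.

Let $\mathcal O$ be an open ball with closure in $\mathcal O'$. If $w^0\in\mathcal O$ and $\eta_0$ is small, then $u\in\mathcal O'$. Since $t_m\to\infty$ and $t_{m+1}-t_m\to0$, the sequence $\{v_m\}$ is bounded and has the same accumulation points as $\Phi_t(u)$. ∎

Next we build a narrow valley that carries a trajectory a long way parallel to the line $Y=0$, although the function vanishes to high order on that line. The drift comes from a rapid oscillation of slowly growing amplitude, as in Kapitza's effective potential [11, §30].

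Fix $D\ge3$. Call a function *admissible* if it is a sum of $C^\infty$ profiles of the $D+3$ linear forms

$$Y,\qquad X+jY\quad(j=-D-1,-D+1,\dots,D+1).$$

The $D$-th differences

$$S^\pm\phi(X,Y)=2^{-D}\sum_{i=0}^D(-1)^i\binom Di\phi\big(X+(D-2i\pm1)Y\big)$$

of a smooth function $\phi$ are admissible and vanish to order $D$ on $Y=0$. For $\phi(t)=e^{\kappa t}$, we have $\alpha^+S^+\phi+\alpha^-S^-\phi=e^{\kappa X}Q(Y)$, where

$$Q(Y)=\sinh^D(\kappa Y)\,(\alpha^+e^{\kappa Y}+\alpha^-e^{-\kappa Y}).\tag{7}$$

If $\sinh(\kappa Y_0)\ne0$, any prescribed values of $Q(Y_0)$ and $Q'(Y_0)$ determine $\alpha^\pm$ uniquely.

From now on, $Q$ is the function (7) with $\kappa=1$, $Q(1)=-1$ and $Q'(1)=1$. Fix $0<\rho<1/40$ such that $|Q+1|\le\frac12$ and $|Q'-1|\le\frac12$ for $|Y-1|\le2\rho$.

**Lemma 4.4** Let $\psi\in C^\infty(\mathbb R)$ and $\lambda(X)=\varepsilon^{1/2}\psi(\varepsilon X)$. For all small $\varepsilon>0$ there is an admissible $V$, vanishing to order $D$ on $Y=0$, with the following properties. The constants do not depend on $\varepsilon$.

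(i) For each fixed $A$, on $|t|\le A/\varepsilon$ the profiles are $O(1/\varepsilon)$ and their derivatives of orders $1,\dots,D+1$ are $O(1)$.

(ii) $V_Y>|V_X|$ if $|X|\le3/\varepsilon$, $0<Y\le1/\varepsilon$ and $|Y-1|\ge2\rho$.

(iii) Let a curve start on the top side of $\mathcal R=[-3/\varepsilon,1]\times[1-2\rho,1+2\rho]$, with $-2\le\varepsilon X(0)\le-\frac12$. Suppose that in $\mathcal R$ it satisfies

$$(\dot X,\dot Y)=-\nabla\big(V+\lambda(X)Y^D\big)+\mathbf e(t),\qquad\|\mathbf e\|\le\varepsilon^{4/3}.$$

Then it leaves $\mathcal R$ in finite time through the bottom side, at a point with $-C\le X\le1$. Until then, $X\ge X(0)-C$.

*Proof:* Changing $\psi$ outside $[-3,3]$, we may assume that it has compact support.

*Step 1: the floor of the valley.* For small $\mu$, let $Y_\mu$ be the critical point near $1$ of $\frac12(Y-1)^2+\mu Y^D$. For integers $p,q\ge0$ with $p\ne q$ and $p+q\le10$, let $Q_{pq}$ be the function (7) with $\kappa=(p+q)\varepsilon+(p-q)\mathrm i$ and

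$$\big(Q_{pq}(Y_\mu),Q_{pq}'(Y_\mu)\big)=\begin{cases}(0,1),&p+q=1,\\(c_{pq},0),&p+q\ge2,\end{cases}\qquad c_{qp}=\overline{c_{pq}}.$$

This is possible also at $\varepsilon=0$, because $\sin(p-q)\ne0$. For small $\zeta\in\mathbb C$ and $\nu\in\mathbb R$, put $\hat U=\sum\zeta^p\bar\zeta^qQ_{pq}(Y)$. Let $M(\zeta,\nu,\mu)$ be the critical value near $Y=1$ of

$$\tfrac12(Y-1)^2+\mu Y^D+\hat U+\nu Q(Y).$$

It is real analytic by the implicit function theorem.

At $\nu=0$, $M$ has no terms of degree one in $\zeta,\bar\zeta$. Its terms of degree two are $c_{20}\zeta^2+c_{02}\bar\zeta^2-(\zeta+\bar\zeta)^2/(2+O(\mu))$. In general, the coefficient of $\zeta^p\bar\zeta^q$ is $c_{pq}$ plus an expression in the data of lower degree. We can therefore choose the $c_{pq}$ recursively, as analytic functions of $(\varepsilon,\mu)$, to cancel all coefficients with $p\ne q$ and $p+q\le10$. Then

$$M=\sum_{p=0}^5M_p(\varepsilon,\mu)|\zeta|^{2p}+O(|\zeta|^{11})+\nu\big(-1+O(|\zeta|+|\nu|+|\mu|)\big),\qquad M_1=-1+O(\mu).$$

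Now substitute

$$\zeta=\varepsilon^{1/8}e^{(\varepsilon+\mathrm i)X},\qquad\nu=e^X,\qquad\mu=\lambda(X).$$

For $|X|\le3/\varepsilon$, the modulus $|\zeta|$ is comparable to $\varepsilon^{1/8}$, $(|\zeta|^2)'=2\varepsilon|\zeta|^2$, and $\lambda'=O(\varepsilon^{3/2})$. Differentiation through $\zeta$ and $\nu$ preserves the orders of the analytic remainders. Since $5/4<11/8<3/2$, for a large fixed $X_0$ and small $\varepsilon$ we obtain

$$P(X):=-\frac{dM}{dX}\ge c\,\varepsilon^{5/4},\qquad-3/\varepsilon\le X\le-X_0.\tag{8}$$

*Step 2: definition of $V$.* Let $\alpha_{pq}^\pm(\mu)$ be the coefficients of $Q_{pq}$, and put

$$U=S^+\phi^++S^-\phi^-,\qquad\phi^\pm(t)=\sum\alpha_{pq}^\pm(\lambda(t))\,\zeta(t)^p\bar\zeta(t)^q.$$

This function is real and admissible. It becomes $\hat U$ when each $\lambda(X+jY)$ is replaced by $\lambda(X)$. Hence $\nabla(U-\hat U)=O(\varepsilon^{3/2})$ on $\mathcal R$.

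Let $G=\alpha^+S^+\chi+\alpha^-S^-\chi$, where $\alpha^\pm$ are the coefficients of $Q$, and $\chi$ is smooth, equals $e^t$ for $t\le2D+3$, and is constant for large $t$. Then $G=e^XQ(Y)$ on $\mathcal R$. By Taylor's formula there is $B>0$, independent of $\varepsilon$, such that

$$\|\nabla(U+G)\|\le B\min(1,Y^{D-1})\qquad(|X|\le3/\varepsilon,\ 0\le Y\le1/\varepsilon).$$

Choose a smooth function $H(Y)$, independent of $\varepsilon$, such that:

- $H$ is a multiple of $Y^D$ near $0$ and is affine for large $|Y|$;
- $H'=Y-1$ for $|Y-1|\le\rho$, and $H''\ge1$ on $[1,1+2\rho]$;
- $H'\ge-2\rho$ for $|Y-1|\le2\rho$;
- $H'\ge3B\min(1,Y^{D-1})$ for $Y>0$ with $|Y-1|\ge2\rho$.

Then $V=H+U+G$ satisfies (i) and (ii).

*Step 3: motion along the valley.* Put $\hat V=H+\lambda Y^D+\hat U+e^XQ$. The curve in (iii) follows $-\nabla\hat V$ with error at most $2\varepsilon^{4/3}$. It cannot leave through the top side, where $\hat V_Y\ge B$.

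Enlarge $X_0$ so that the first and second derivatives of $\hat V-H$ are at most $\rho/2$ in modulus on the part of $\mathcal R$ with $X\le-X_0$. In this part the curve cannot cross $Y=1-\rho$, where $\hat V_Y\le-\rho/2$. Above that line $\hat V_{YY}\ge\frac12$. So $\hat V_Y$ has exactly one zero there for each $X$, and $\hat V_X=-P$ at this zero.

Writing $Z=\hat V_Y$, we deduce $|\hat V_X+P|\le\rho|Z|$. Hence, for almost all $t$,

$$\dot X\ge P-\rho|Z|-C\varepsilon^{4/3},\qquad\frac{d|Z|}{dt}\le-\tfrac12|Z|+\rho(P+\rho|Z|)+C\varepsilon^{4/3}.$$

By (8), $\frac d{dt}(X-|Z|)\ge(1-\rho)P-C\varepsilon^{4/3}\ge c\,\varepsilon^{5/4}$. Since $Z$ is bounded, the curve keeps $X\ge X(0)-C$ and reaches $X=-X_0$.

*Step 4: exit.* For $-X_0\le X\le1$ we have $\dot X=-e^XQ+o(1)$, so $\frac14e^X\le\dot X\le2e^X$. For $0\le X\le1$ we also have

$$-\dot Y\ge\tfrac12e^X-2\rho-o(1)\ge\tfrac14e^X\ge\dot X/8.$$

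The curve therefore reaches the bottom side with $-X_0\le X\le32\rho<1$. ∎

In three dimensions we use a different mechanism. Two coordinates $x,y$ tend to zero but are held back in turn, while the third stays close to their ratio.

**Lemma 4.5** There are $f,h\in C^\infty(\mathbb R)$ such that the gradient trajectories of

$$F(x,y,z)=\tfrac12(y-xz)^2+f(x)+h(y)\tag{9}$$

starting in some nonempty open set stay in a fixed ball and have no limit.

*Proof:* Take smooth functions $b_1,b_2:\mathbb R\to[0,1]$. Let $b_1=1$ on $[2^{-2},2^2]$, with support in $[2^{-3},2^3]$. Let $b_2=1$ on $[2^{-14},2^{-5}]$, with support in $[2^{-15},2^{-4}]$. Put $\delta_l=2^{-40l}$ for $l\ge1$. For $t>0$ define

$$f'(t)=e^{-1/t}-\sum_{l\text{ odd}}\delta_l^{\,l}\,b_1(t/\delta_l)+2^{12}\sum_{l\text{ even}}\delta_l^{\,l}\,b_2(t/\delta_l),$$

and define $h'$ by exchanging odd and even. Put $f'=h'=0$ for $t\le0$. The $j$-th derivative of the $l$-th term is $O(\delta_l^{\,l-j})$, so $f'$ and $h'$ are smooth and flat at $0$.

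For $0<x<z$ write

$$u=y-xz,\qquad\beta=\frac u{xz},\qquad\sigma=y+\operatorname{artanh}\frac xz,\qquad\kappa=\frac z{z^2-x^2}.$$

The flow is $\dot x=uz-f'$, $\dot y=-u-h'$, $\dot z=ux$, where $f'=f'(x)$ and $h'=h'(y)$. Direct calculation gives

$$\dot\sigma=-h'-\kappa f',\qquad\frac d{dt}(z^2-x^2)=2xf',\qquad\frac d{dt}(z^2+y^2)=-2u^2-2yh'.\tag{10}$$

For a large $l_0$, consider the bounded region

$$\mathcal G=\{0<x<z,\ \ |\beta|\le\tfrac12,\ \ 2^{-10}\le z\le2^{10},\ \ \sigma\le2^{30}\delta_{l_0}\}.$$

In it, $2^{-23}\sigma\le x,y\le\sigma$ and $2^{-10}\le\kappa\le2^{11}$. Start at any interior point with $2^{-9}<z<2^9$.

*Step 1: the trajectory stays in $\mathcal G$.* The ratio $\dot x/x$ is bounded, so $x$ stays positive. Also

$$\dot\beta=-\beta\big[1+(1+\beta)(x^2+z^2)\big]+o(1)$$

uniformly as $\sigma\to0$, so $|\beta|$ cannot reach $\frac12$.

Call the part of $\mathcal G$ with $2^{30}\delta_{l+1}\le\sigma\le2^{30}\delta_l$ *zone $l$*. The only $b_1$-term that can be nonzero there has index $l$. Thus $h'>0$ in odd zones and $f'>0$ in even zones. On the dividing levels both are positive, so $\dot\sigma<0$. Hence $\sigma$ stays below $2^{30}\delta_{l_0}$, and each zone is visited during at most one time interval.

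Suppose that $z\le2^{-9}$ in an odd zone $l$. If $f'<0$, then $x/\delta_l\in[2^{-3},2^3]$. This gives $y/\delta_l\in[2^{-14},2^{-5}]$, and so $h'\ge2^{12}\delta_l^{\,l}\ge2\kappa|f'|$. Thus $\dot\sigma\le-\kappa|f'|$ whatever the sign of $f'$, and $z^2-x^2-\sigma$ is nondecreasing by (10). In an even zone, $z^2-x^2$ is nondecreasing. So during any time interval with $z\le2^{-9}$, the value of $z^2$ falls by at most $2^{31}\sum_{l\ge l_0}\delta_l$.

Suppose that $z\ge2^9$ in an even zone $l$. If $h'<0$, then in the same way $x/\delta_l\in[2^{-14},2^{-5}]$ and $\kappa f'\ge2|h'|$. Thus $\dot\sigma\le-|h'|$ whatever the sign of $h'$, and $z^2+y^2+\sigma$ is nonincreasing. In an odd zone, $z^2+y^2$ is nonincreasing. So during any time interval with $z\ge2^9$, the value of $z^2$ rises by at most the same amount. For large $l_0$, it follows that $z$ never reaches $2^{\pm10}$.

*Step 2: there is no limit.* A stationary point with $x>0$ requires $u=f'=h'=0$, so $\mathcal G$ contains none. A limit would therefore have the form $(0,0,z_*)$, and $\sigma$ would tend to zero.

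If $z_*\ge1$, take a large odd $l$ and the first time at which $\sigma$ falls to $(z_*+1/z_*)\delta_l$. Since $\sigma/x=(1+\beta)z+1/z+o(1)$, at this time $x/\delta_l\in[\frac12,3]$ and $y/\delta_l\in[\frac15,2^{21}]$. Hence $f'=e^{-1/x}-\delta_l^{\,l}$ and $h'=e^{-1/y}$.

If $z_*<1$, take a large even $l$ and the first time at which $\sigma$ falls to $(1+z_*^{-2})\delta_l$. Since $\sigma/y=1+(1+\beta)^{-1}z^{-2}+o(1)$, at this time $y/\delta_l\in[\frac13,2]$ and $x/\delta_l\in[\frac15,2^{21}]$. Hence $h'=e^{-1/y}-\delta_l^{\,l}$ and $f'=e^{-1/x}$.

In both cases the exponentials are $o(\delta_l^{\,l})$, so (10) gives $\dot\sigma>0$. This is impossible when $\sigma$ first reaches a level from above. ∎

**Proof of Theorem 3.1:** Suppose that (4) fails. On $L$ we have $\sum f_i'(a_i\cdot w)a_i=0$. If the $a_i$ are independent, every $f_i'(a_i\cdot w)$ vanishes on $L$, contrary to Lemma 4.2(ii).

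Otherwise $d=n+1$, and up to a factor there is one relation $\sum c_ia_i=0$, with all $c_i\ne0$. So $f_i'(a_i\cdot w)=c_i\lambda(w)$ on $L$ for a continuous function $\lambda$. By Lemma 4.2(ii), $\lambda(L)$ contains a nondegenerate interval. Sard's theorem, applied to the $C^1$ functions $f_i'/c_i$ of one variable, gives $p\in L$ with $f_i''(a_i\cdot p)\ne0$ for all $i$.

The Hessian $\sum f_i''a_ia_i^{\mathsf T}$ at $p$ is then an invertible matrix plus a matrix of rank one. Its rank is at least $n-1$, which is the classical situation of [12]. Near $p$, the common zero set of $n-1$ suitable components of $E_w$ is a $C^1$ curve $\Gamma$, and $\|E_w\|\ge c\operatorname{dist}(w,\Gamma)$. By Lemma 4.2(i), $L$ contains an arc of $\Gamma$. Near an interior point of this arc, Taylor's formula gives $|E-E_*|\le C\operatorname{dist}(w,\Gamma)^2$. Lemma 4.1(iii) now yields convergence, a contradiction. ∎

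**Proof of Theorem 3.2:** By Theorem 3.1 we may assume that $n=2$ and $d\ge3$. Suppose that (4) fails.

We first show that all derivatives of $E$ of orders $1,\dots,d-1$ vanish on $L$. Otherwise, let $q\ge2$ be the least order of a derivative that does not vanish on $L$. After a rotation of the coordinates $(x,y)$, we have $\partial_y^qE(p)\ne0$ at some $p\in L$. Near $p$, the set $\{\partial_y^{q-1}E=0\}$ is a $C^1$ graph $y=\varphi(x)$ containing $L$. By Lemma 4.2(i), $L$ contains an arc of this graph. Near an interior point of the arc, Taylor's formula in $y$ gives

$$|E-E_*|\le C|y-\varphi(x)|^q,\qquad|\partial_yE|\ge c|y-\varphi(x)|^{q-1}.$$

Lemma 4.1(iii) with $\theta=1-1/q$ yields convergence, a contradiction.

Now differentiate (3) once along each vector $a_l^\perp$ with $l\ne i$. This removes every term but the $i$-th and leaves a nonzero multiple of $f_i^{(d-1)}(a_i\cdot w)$. Hence

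$$f_i^{(d-1)}(a_i\cdot w)=0\qquad(w\in L,\ 1\le i\le d).\tag{11}$$

Let $A(p)$ be the set of $i$ such that $f_i^{(d-1)}$ vanishes near $a_i\cdot p$. Choose $p\in L$ with $|A(p)|$ maximal, and a small continuum $K\subset L$ through $p$. If $a_i\cdot K$ were a nondegenerate interval for some $i\notin A(p)$, then (11) would give a point of $K$ with a larger set $A$. So $a_i\cdot w$ is constant on $K$ for every $i\notin A(p)$. Any two directions span the plane, so there is at most one such $i$.

After renumbering, $f_1,\dots,f_{d-1}$ are therefore polynomials of degree at most $d-2$ near the points $a_i\cdot p$. The derivative of $E$ along $a_d^\perp$ is then a polynomial of degree at most $d-3$ near $p$. By the first part of the proof, all its Taylor coefficients at $p$ vanish. Thus $E=f(a_d\cdot w)$ near $p$ for a single profile $f$, and $f'(a_d\cdot w)=0$ on $L$. This contradicts Lemma 4.2(ii). ∎

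**Proof of Theorem 3.3:** Put $D=J-3$, $\mathcal B=[-2,3]\times[0,1]$ and $\varepsilon_0=1/32$. We define admissible functions $F_l(x,y)$, vanishing to order $D$ on $y=0$, by induction on $l\ge1$. At stage $l$ use the variables

$$y=\varepsilon Y,\qquad x=1+\varepsilon X\ \ (l\text{ odd}),\qquad x=-\varepsilon X\ \ (l\text{ even}).$$

The sum of the earlier functions is $y^D$ times a smooth function. So there is a smooth $\psi$, independent of $\varepsilon$, such that on $\mathcal R$

$$\nabla_{X,Y}\Big(\varepsilon^{1/2-D}\sum_{i<l}F_i-\varepsilon^{1/2}\psi(\varepsilon X)Y^D\Big)=O(\varepsilon^{3/2}).\tag{12}$$

Take $V$ from Lemma 4.4 and put $F_l=\varepsilon^{D-1/2}V(X,Y)$. It is admissible in $(x,y)$, because the set of slopes $j$ is symmetric. By Lemma 4.4(i), its profiles have $C^{D-1}$ norm $O(\varepsilon^{1/2})$ on each compact interval. Choose $\varepsilon=\varepsilon_l\le\varepsilon_{l-1}/2$ so small that:

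- these norms on $[-l,l]$ are at most $2^{-l}$;
- $\|\nabla_{x,y}F_l\|\le2^{-l}\varepsilon_{l-1}^D$ on $\mathcal B$;
- the left side of (12) has norm at most $\frac12\varepsilon_l^{4/3}$;
- $(C+3)\varepsilon_l\le2^{-l-2}$, where $C$ is the constant in Lemma 4.4(iii).

Then $F=\sum_lF_l$ is a sum of $J$ ridge functions with profiles in $C^{D-1}=C^{J-4}$.

Call $|y/\varepsilon_l-1|<2\rho$ the $l$-th band. At points of $\mathcal B$ with $y>0$ outside all bands, Lemma 4.4(ii) gives $F_y>|F_x|$. There a gradient trajectory descends to the next band in finite time, and $x$ changes by less than $y$ does.

In the $l$-th band, use the variables of stage $l$. After a linear change of time, the trajectory follows $-\nabla_{X,Y}(\varepsilon_l^{1/2-D}F)$. The later functions contribute at most

$$\varepsilon_l^{3/2-D}\sum_{i>l}2^{-i}\varepsilon_l^D\le\tfrac12\varepsilon_l^{4/3}$$

to this gradient. Together with (12), this shows that Lemma 4.4(iii) applies. If $l$ is odd, a trajectory entering the band with $|x|\le\frac14$ leaves it downward and reaches the next band with $|x-1|\le2^{-l-2}$. If $l$ is even, the same holds with $0$ and $1$ exchanged.

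Hence every trajectory starting in $|x|<\frac18$, $\frac1{16}<y<\frac18$ stays in $\mathcal B$ and accumulates at both $(0,0)$ and $(1,0)$. Lemma 4.3 completes the proof. ∎

**Proof of Theorem 3.4:** We have

$$12x^2z^2=(x+z)^4+(x-z)^4-2x^4-2z^4,$$

$$6xyz=(x+y+z)^3-(x+y)^3-(x+z)^3-(y+z)^3+x^3+y^3+z^3.$$

So (9) is a sum of $C^\infty$ profiles of the eight forms $x$, $y$, $z$, $x+y$, $y+z$, $x+z$, $x-z$ and $x+y+z$. Each of these is in the span of the others. Apply Lemmas 4.5 and 4.3. ∎

## 5. Conclusions

Under (A1), bounded training of a two-layer BP neural network converges for every $C^\infty$ activation function and every training set in $\mathbb R^n$ exactly when $n\le2$. In the plane no fixed finite number of derivatives is enough. For $J\ge6$ samples, the least number that guarantees convergence is $J-3$, $J-2$ or $J-1$.

We have not determined which of these three values is correct, nor whether eight is the least number of samples in Theorem 3.4.
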